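# Unequal truncation levels can trap the blocked Gibbs sampler for enriched Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bhadra and Daniels lower the cost of blocked Gibbs sampling for enriched Dirichlet process mixtures (EDPM) by giving each of the $N$ outer clusters its own inner truncation level. We show that this saving can cost exponentially many iterations. We assume normal kernels with known variances, fixed levels, concentration parameters in a compact interval, and $n$ observations from a finite nested mixture that the truncation can hold. We consider starting values that fit about as well as the truth. With equal levels, the law of the mixing measure then reaches its posterior in polynomially many iterations. No other choice of levels has this guarantee. If at least two levels are below the largest, there are true mixtures and starting values for which the sampler fits the density but reports too many outer clusters for $e^{cn}$ iterations. Given enough covariates, the posterior itself finds the correct number. Coordinate ascent variational Bayes is trapped in the same way. We prove that polynomial convergence is restored either by a sharp condition on $N$ or by one label swap step.

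## 1 Introduction

The enriched Dirichlet process of Wade et al. [19] nests clusters of covariates ($X$-clusters) within clusters of regression parameters ($Y$-clusters). Its purpose in regression is to keep the covariates from breaking one regression into many small groups [20]. Burns and Daniels [3] extended the blocked Gibbs sampler (BGS) of Ishwaran and James [9] to this model, keeping $N$ $Y$-clusters with $M$ $X$-clusters each. Bhadra and Daniels [2] let the inner level $M_k$ vary, which reduces the cost of an iteration from order $NM$ to order $\sum_kM_k$ per observation. They initialize with variational Bayes (VB), and their simulations suggest that mixing also improves.

Gibbs samplers for mixtures are known to have difficulty with permutations of the labels [4] and with local optima of inferior fit [10]. Tosh and Dasgupta [17] proved exponential lower bounds for a collapsed sampler. Mou et al. [14] obtained polynomial mixing for a different algorithm on a symmetric two-component power posterior, and Ascolani et al. [1] derived scaling limits for marginal samplers. Label swaps for stick-breaking priors were introduced in [16, 15] and studied further in [7]. Moves that reallocate $X$-clusters are used in [20, 21]. We know of no previous result on how unequal inner levels affect mixing.

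In this paper we show that they create a further obstruction. Take levels $(2,2,3)$ and a truth with two $Y$-clusters, containing three $X$-clusters and one. Put the small $Y$-cluster in the third label and divide the large one between the first two. The fit is exact, but no label can be vacated without spoiling it. The BGS then reports three $Y$-clusters for exponentially long. With levels $(3,3,3)$ it converges in polynomial time from every well-fitting start.

We determine which truncations behave in this way, under the assumptions of Section 2. Our targets are the truncated posteriors, so the obstruction is separate from the approximation error studied in [3, 2].

Section 2 specifies the model. Section 3 reduces the behavior of the BGS and of VB to the connected components of a finite graph. Section 4 proves the lower bound, compares unequal with constant levels, and gives two repairs. Section 5 discusses the scope of the results.

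## 2 The EDPM and its blocked Gibbs sampler

Write $Z=(x,y)\in\mathbb R^p\times\mathbb R$ and $\tilde x=(1,x)$, and let $\phi$ be the standard normal density. After scaling the known variances to one, the kernel is
$$f_\vartheta(Z)=\phi(y-\theta^T\tilde x)\prod_{l=1}^p\phi(x_l-\psi_l),\qquad \vartheta=(\theta,\psi)\in\mathbb R^{p+1}\times\mathbb R^p .$$
Fix $N\ge2$ and $M_1,\dots,M_N\ge1$, and put $J=\sum_kM_k$. We call $k$ a *label*, $M_k$ its *level*, and $s=(k,j)$, $j\le M_k$, a *slot*. The truncated mixing measure is
$$P_\omega=\sum_sw_s\delta_{\vartheta_s},\qquad w_{kj}=p_k^\theta p^\psi_{j|k},\qquad\vartheta_{kj}=(\theta_k,\psi_{kj}).$$
Here $\omega=(w,\eta)$, and $\eta$ collects the locations $\theta_k,\psi_{kj}$. The mixture density is $f_\omega=\sum_sw_sf_{\vartheta_s}$.

The weights come from sticks $V_k\sim\mathrm{Beta}(1,\alpha^\theta)$, $k<N$, and $V_{j|k}\sim\mathrm{Beta}(1,\alpha_k^{\psi|\theta})$, $j<M_k$, with the last sticks equal to one. The concentration parameters $\alpha$ are independent, with joint law $H$, and the inner ones are identically distributed. All lie in $[\alpha_-,\alpha_+]$, where $\alpha_->0$ and $1\le\alpha_+<\infty$. Point masses are allowed. Independently, the $\theta_k$ are i.i.d. nondegenerate normal, and so are the $\psi_{kj}$. Let $\gamma$ be the density of $\eta$, $h_\alpha$ the density of $w$ given $\alpha$, and $\Pi$ the prior of $\omega$.

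Throughout, $C$ and $c$ are positive constants that do not depend on $n$ or the data and may change between lines. We write $\|\cdot\|$ for total variation distance and put $\epsilon_n=\sqrt{\log n/n}$.

The density $h_\alpha$ is a product of concentration parameters and bounded powers of partial sums of $w$. Each $w_s$ is a product of fewer than $J$ factors $V$ or $1-V$. Hence
$$u^C\le h_\alpha(w)\le u^{-C},\quad|\nabla\log h_\alpha(w)|\le C/u\quad\text{if }\min_s w_s\ge u;\qquad\Pi(\min_s w_s<u)\le Cu^c.\tag{1}$$
Also, for any probability vector $w^0$ and $0<\epsilon\le1/2$,
$$\int_{\{w\ge(1-\epsilon)w^0\}}h_\alpha(w)\,dw\ge c\,\epsilon^{(J-1)\alpha_+}.\tag{2}$$
To see this, let $V^0$ be sticks that give $w^0$, and restrict each of the $J-1$ sticks to $(1-\epsilon/J)V^0+(\epsilon/J)[1/3,2/3]$.

The data $Z_1,\dots,Z_n$ are i.i.d. from the density $f^*$ with mixing measure
$$P^*=\sum_{t=1}^r\sum_{j=1}^{m_t}w^*_{tj}\delta_{(\theta_t^*,\psi^*_{tj})}.$$
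The weights are positive, the $\theta^*_t$ are distinct, and for each $t$ the $\psi^*_{tj}$ are distinct. We call $a=(t,j)$ an *atom* of *type* $t$, with location $\vartheta_a^*$. We always assume that the truncation *holds* $P^*$: the types can be assigned to distinct labels $k_t$ with $M_{k_t}\ge m_t$.

Put $\Lambda(\omega)=\sum_i\log(f_\omega/f^*)(Z_i)$. The posterior is $\pi=e^\Lambda\Pi/\mathcal I$, where $\mathcal I=\int e^\Lambda d\Pi$. An iteration of the BGS draws the slot allocations $z$ and the concentrations $\alpha$ given $\omega$, and then draws $\omega$ given $(z,\alpha)$. Its kernel $K$ is a data augmentation kernel, so it is $\pi$-reversible and positive semidefinite [11].

For fixed $B>0$, the *well-fitting* starting values are
$$G_B=\{\omega:\ \Lambda(\omega)\ge-B\log n,\ \ \min_sw_s\ge n^{-B},\ \ |\eta|^2\le B\log n\}.$$

## 3 Mixing for a truncated EDPM

### 3.1 Placements

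A *placement* is an injective map $g$ from atoms to slots such that no label receives two types. It is *intact* if each type uses one label. A *move* changes a placement into another that differs at exactly one atom. Thus an atom may go to a free slot in a label that is empty or already holds its type. A *class* is a connected component of the graph of moves.

Each placement gives a point $\omega^g=(w^g,\eta^g)$ with $P_{\omega^g}=P^*$. Slot $g(a)$ has weight $w_a^*$ and location $\vartheta_a^*$. Every unused slot has weight zero and is located at one of the true atoms.

Fix $\rho>0$ smaller than half the distance between any two $\theta_t^*$ and between any two $\vartheta_a^*$. It will be decreased once more in Lemma 3.2. Let $I_a=\{s:|\vartheta_s-\vartheta_a^*|<\rho\}$, and put $\Delta_s=\vartheta_s-\vartheta_a^*$ for $s\in I_a$. Define $d(\omega)=\int|f_\omega-f^*|$ and
$$D(\omega)=\sum_{s\notin\cup I_a}w_s+\sum_a\Big\{\Big|\sum_{I_a}w_s-w_a^*\Big|+\Big|\sum_{I_a}w_s\Delta_s\Big|+\sum_{I_a}w_s|\Delta_s|^2\Big\}.$$
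The next lemma follows the method of Chen [5], with a loss like that of Manole and Ho [13].

**Lemma 3.1.** *$D(\omega)\le Cd(\omega)$ for all $\omega$.*

*Proof.* Otherwise $d/D\to0$ along a sequence. We may assume that each $\vartheta_s$ converges, possibly to infinity. Let $I'_a$ consist of the slots converging to $\vartheta_a^*$, and define $D'$ using these sets. Eventually $D\le CD'$, so $d/D'\to0$.

Along a subsequence, after division by $D'$, the quantities $\sum_{I_a'}w_s-w_a^*$, $\sum_{I_a'}w_s\Delta_s$ and $\sum_{I_a'}w_s\Delta_s\Delta_s^T$ converge to $\lambda_a$, $v_a$ and $S_a\succeq0$. Each remaining $w_s/D'$ converges to some $\lambda_s\ge0$. These limits are not all zero, and $\sum\lambda_a+\sum\lambda_s=0$.

Since $f_\vartheta\to0$ locally in $L_1$ as $|\vartheta|\to\infty$, Taylor's theorem gives
$$\sum_a\big(\lambda_af+v_a^T\nabla f+\tfrac12\operatorname{tr}S_a\nabla^2f\big)_{\vartheta_a^*}+\sum_s\lambda_sf_{\lim\vartheta_s}=0,$$
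where the last sum runs over the remaining slots with finite limits. Distinct normal densities are linearly independent over the polynomials, as one sees by comparing their decay along generic lines. So the polynomial multiplying each $f_{\vartheta_a^*}$ vanishes. With $e=y-\tilde x^T\theta_t^*$ and $u=x-\psi_a^*$, this polynomial is, in block notation,
$$\lambda_a+e\,v_\theta^T\tilde x+v_\psi^Tu+\tfrac12(e^2-1)\tilde x^TS_{\theta\theta}\tilde x+e\,\tilde x^TS_{\theta\psi}u+\tfrac12(u^TS_{\psi\psi}u-\operatorname{tr}S_{\psi\psi}).$$
The coefficient of $e^2$ gives $S_{\theta\theta}=0$, and then $S_{\theta\psi}=0$ because $S_a\succeq0$. It follows in turn that $v_\theta$, $S_{\psi\psi}$, $v_\psi$ and $\lambda_a$ vanish. Then every $\lambda_s$ vanishes too, a contradiction. ∎

Put $\kappa=\min_aw_a^*/(2J)$. We say that $\omega$ *carries* $g$ if $g(a)\in I_a$ and $w_{g(a)}>\kappa$ for every $a$. Choose $\delta>0$ so that $d<\delta$ implies $D<\min_aw_a^*/2$.

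By the choice of $\rho$, any selection of one slot from each $I_a$ is a placement. Hence every $\omega$ with $d(\omega)<\delta$ carries a placement. Any two that it carries lie in one class, since we can change the selection one atom at a time. The sets
$$U_{\mathcal C}=\{\omega:\ d(\omega)<\delta,\ \omega\text{ carries a placement in the class }\mathcal C\}$$
are therefore disjoint and open, with union $\{d<\delta\}$. In particular, **every path leaving $U_{\mathcal C}$ meets $\{d\ge\delta\}$.** Write $\pi_{\mathcal C}=\pi(\cdot\mid U_{\mathcal C})$.

### 3.2 The likelihood

Call $\omega$ *balanced* if $\sum_{I_a}w_s=w_a^*$ for all $a$.

**Lemma 3.2.** *With probability tending to one:*

*(a) $\sum_i|Z_i|^2\le Cn$, and $\Lambda\le Cn$ everywhere;*

*(b) $\Lambda(\omega)\le C\log n-nd(\omega)^2/4$ whenever $|\eta|\le n$;*

*(c) $\Lambda(\omega)\ge-D\sqrt{n\log n}-CnD^2$ whenever $\omega$ is balanced and $D=D(\omega)\le n^{-1/3}$.*

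*Proof.* Part (a) follows from the law of large numbers, since $f_\omega\le1$ and $-\log f^*\le C(1+|Z|^2)$.

For fixed $\omega$ we have $Ee^{\Lambda/2}=(\int\sqrt{f_\omega f^*})^n\le e^{-nd^2/8}$. Markov's inequality gives (b) on any grid of polynomial size. Choose a grid in which every $\omega$ with $|\eta|\le n$ has a neighbor $\omega'$ with $w'\ge(1-1/n)w$ and $|\eta'-\eta|\le n^{-3}$. We have
$$|\nabla_\vartheta\log f_\vartheta(Z)|\le C(1+|\vartheta|)(1+|Z|^2).\tag{3}$$
So $\Lambda(\omega)\le\Lambda(\omega')+C$ and $|d(\omega)-d(\omega')|\le C/n$, which proves (b).

For (c), consider the functions $\nabla^jf_\vartheta/f^*$ with $1\le j\le3$ and $|\vartheta-\vartheta_a^*|\le\rho$. They have mean zero and an envelope $W(Z)=C(1+|Z|)^6\exp\{C\rho(1+|Z|^2)\}$. Take $\rho$ small enough that $EW^4<\infty$. A class indexed by a bounded Euclidean set, with a square-integrable Lipschitz constant, is Donsker [18, Example 19.7]. Thus, for $j=1,2$, the sums of these functions over the data are uniformly $O_P(\sqrt n)$.

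Put $u_i=(f_\omega/f^*)(Z_i)-1$. For balanced $\omega$,
$$f_\omega-f^*=\sum_a\sum_{s\in I_a}w_s\Big\{\Delta_s^T\nabla f_{\vartheta_a^*}+\int_0^1(1-v)\Delta_s^T\nabla^2f_{\vartheta_a^*+v\Delta_s}\Delta_s\,dv\Big\}.$$
Hence $|u_i|\le DW(Z_i)$. With probability tending to one we also have $|\sum_iu_i|\le D\sqrt{n\log n}$ for all balanced $\omega$, $\max_iW(Z_i)\le n^{1/4}$, and $\sum_iW(Z_i)^2\le Cn$. Then $|u_i|\le1/2$, and $\log(1+u_i)\ge u_i-u_i^2$ gives (c). ∎

From now on we work on this event and take $n$ large. By (3), on the convex set
$$O_g(\epsilon)=\{w\ge(1-\epsilon)w^g,\ |\eta-\eta^g|\le\epsilon\}$$
we have $\Lambda\ge-Cn\epsilon$ and $d\le C\epsilon$. For small $\epsilon$, this set lies in $U_{\mathcal C}$ for the class $\mathcal C$ of $g$. Taking $\epsilon=1/n$ and using (1), (2), Lemma 3.2 and the normal tails of $\gamma$, we obtain
$$n^{-C}\le\mathcal I\le n^C,\qquad\pi(U_{\mathcal C})\ge n^{-C},\qquad\pi(|\eta|>n)\le e^{-cn^2},\qquad\pi(G_B^c)\le n^{C-cB},\tag{4}$$
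where $C$ and $c$ do not depend on $B$. Lemmas 3.1 and 3.2(b) also give
$$D\le Cd\le C_B\,\epsilon_n\quad\text{on }G_B.\tag{5}$$
Thus every well-fitting start lies in exactly one $U_{\mathcal C}$.

### 3.3 Blocked Gibbs sampler

The BGS can make long jumps. We first show that it rarely jumps out of a class.

**Lemma 3.3.** *$Q_{\mathcal C}:=\int_{U_{\mathcal C}}K(\omega,U_{\mathcal C}^c)\,\pi(d\omega)\le e^{-n\delta^2/5}$.*

*Proof.* Put
$$F_z(\omega)=\gamma(\eta)\prod_i\frac{w_{z_i}f_{\vartheta_{z_i}}(Z_i)}{f^*(Z_i)},\qquad\mathcal I(z,\alpha)=\int F_z(\omega)h_\alpha(w)\,d\omega .$$
The function $F_z$ is log-concave. It is a monomial of degree $n$ in $w$ times a Gaussian function of $\eta$ whose precision matrix has norm at most $Cn$. By (2) with $\epsilon=1/n$, we have $\mathcal I(z,\alpha)\ge n^{-C}\max F_z$.

The density of $\pi(d\omega)K(\omega,d\omega')$ is
$$\frac1{\mathcal I}\int\sum_z\frac{F_z(\omega)F_z(\omega')}{\mathcal I(z,\alpha)}\,h_\alpha(w)h_\alpha(w')\,H(d\alpha).$$
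Let $\omega\in U_{\mathcal C}$ and $\omega'\notin U_{\mathcal C}$, with $|\eta|,|\eta'|\le n$. The segment between them contains a point $\omega''$ with $d(\omega'')\ge\delta$. By log-concavity, the sum over $z$ is at most
$$n^C\sum_z\min\{F_z(\omega),F_z(\omega')\}\le n^C\sum_zF_z(\omega'')=n^C\gamma(\eta'')e^{\Lambda(\omega'')}\le n^{C}e^{-n\delta^2/4}.$$
Integrating over these pairs costs a polynomial factor. By (4), the remaining pairs have probability at most $2e^{-cn^2}$. ∎

Let $\bar\omega$ be $\omega$ with $w$ replaced by $(1-n^{-3})w+n^{-3}/J$. Then $\Lambda(\bar\omega)\ge\Lambda(\omega)-1$, and $\bar\omega^g\in G_4$ for every placement $g$.

**Lemma 3.4.** *For every $B$ there is $B'$ such that any two points of $G_B\cap U_{\mathcal C}$ are joined by a polygonal path in $G_{B'}$ of length at most $C\sqrt{\log n}$.*

*Proof.* We first ignore the lower bound on the weights. Let $\omega\in G_B$ carry $g\in\mathcal C$.

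Set the weights outside $\cup I_a$ to zero, and rescale those in $I_a$ to have total $w_a^*$. The resulting point is balanced and has $D\le2D(\omega)$. By (5) and Lemma 3.2(c), it has $\Lambda\ge-C\log n$. Since $\Lambda$ is concave in $w$, such a bound holds along the whole segment from $\omega$.

Next move $\psi_s$ linearly to $\psi_a^*$ for each $s\in I_a$, and simultaneously move the $\theta_k$ of its label to the corresponding $\theta_t^*$. This is consistent, because a label meets the sets $I_a$ of at most one type. All the $\Delta_s$ shrink by a common factor. The point stays balanced and $D$ does not increase, so again $\Lambda\ge-C\log n$.

Now $f_\omega=f^*$. Transfer the weight of $I_a$ to $g(a)$, and move the locations that carry no weight, to reach $\omega^g$. A move of atom $a$ is carried out by bringing its destination slot to $\vartheta_a^*$, transferring the weight, and resetting the weightless locations. During these steps $\Lambda=0$. So we reach $\omega^{g'}$ for any $g'\in\mathcal C$ with a bounded number of segments, all having $|\eta|\le C\sqrt{\log n}$.

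Finally, replace every point of the path by its barred version, and join each endpoint to its barred version by a segment. ∎

The next lemma adapts the ideas of overlapping transitions [12] and paths [6].

**Lemma 3.5.** *For all $A,B>0$ there is $C$ such that*
$$\|K^T(\omega,\cdot)-K^T(\omega',\cdot)\|\le n^{-A}\qquad\text{for }T\ge n^C$$
*whenever $\omega,\omega'\in G_B$ and either (i) $K(\omega,\cdot)$ and $K(\omega',\cdot)$ both dominate $n^{-B}\mu$ for some probability measure $\mu$, or (ii) $\omega$ and $\omega'$ lie in the same $U_{\mathcal C}$.*

*Proof.* By (1) and (3), the gradient of $\log(F_zh_\alpha)$ is polynomially bounded within distance $n^{-B-1}$ of $G_B$, uniformly in $(z,\alpha)$. The posterior density is polynomially bounded below on $G_B$. Hence there is $C_1=C_1(B)$ such that, for $\omega\in G_B$ and $|\omega''-\omega|\le n^{-C_1}$,
$$\|K(\omega,\cdot)-K(\omega'',\cdot)\|\le n^{C_1}|\omega-\omega''|,\qquad\frac{d\pi}{d\omega}(\omega'')\ge n^{-C_1}.\tag{6}$$

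Take $0\le\varphi\le1$ and $T\ge1$, and put $u=K^T\varphi$ and $e(\omega)=\int\{u(\omega)-u(\xi)\}^2K(\omega,d\xi)$. Since $K$ is reversible and positive semidefinite,
$$\int e\,d\pi=2\langle u,(I-K)u\rangle_\pi\le2\max_{0\le\lambda\le1}\lambda^{2T}(1-\lambda)\le1/T.$$
Also $|e(\omega)-e(\omega'')|\le3\|K(\omega,\cdot)-K(\omega'',\cdot)\|$. Average over a ball of radius $\tau\le n^{-C_1}$. With $\ell$ the dimension of $\omega$, this gives
$$e(\omega)\le3n^{C_1}\tau+Cn^{C_1}\tau^{-\ell}/T\qquad\text{on }G_B.$$
Choosing first $\tau$ and then $T$, we can make $\sup_{G_B}e$ smaller than any given power of $1/n$, for all $T\ge n^C$.

In case (i),
$$n^{-B}\{u(\omega)-u(\omega')\}^2\le2e(\omega)+2e(\omega'),$$
which proves the claim. In case (ii), use (6) for $B'$ to cut the path of Lemma 3.4 into polynomially many steps, with consecutive kernels at distance at most $1/2$. Apply (i) to each step with a larger $A$, and add the bounds. ∎

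**Theorem 3.1.** *Fix $A,B>0$. There are $C,c>0$ such that, with probability tending to one, the following hold for every class $\mathcal C$.*

*(a) From any start in $G_B\cap U_{\mathcal C}$, the BGS stays in $U_{\mathcal C}$ for $e^{cn}$ iterations with probability at least $1-n^{-A}$.*

*(b) For any such start $\omega$, $\|K^T(\omega,\cdot)-\pi_{\mathcal C}\|\le n^{-A}$ for $n^C\le T\le e^{cn}$.*

*(c) From a start drawn from the prior, the BGS stays in $U_{\mathcal C}$ for $e^{cn}$ iterations with probability at least $c$.*

*Proof.* If an initial measure is supported in $U_{\mathcal C}$ and bounded by $b\pi$, the paths that leave within $T$ iterations have mass at most $bTQ_{\mathcal C}$.

For (a), replace the start by $\pi$ conditioned on a surrounding ball of radius $n^{-C_1-A-1}$. This ball lies in $U_{\mathcal C}$. By (6), the law of the subsequent path changes by at most $n^{-A-1}$, and $b$ is polynomial in $n$. Now apply Lemma 3.3.

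For (c), restrict $\Pi$ to $O_g(\epsilon)$, with $g\in\mathcal C$ and $\epsilon$ fixed. This measure has fixed positive mass, and $b\le n^Ce^{Cn\epsilon}\le e^{n\delta^2/10}$ when $\epsilon$ is small.

For (b), use (4) to enlarge $B$ until $\pi_{\mathcal C}(G_B^c)\le n^{-A-1}$. Averaging Lemma 3.5 over $\omega'\sim\pi_{\mathcal C}$ gives $\|K^T(\omega,\cdot)-\pi_{\mathcal C}K^T\|\le2n^{-A-1}$. Since $\pi_{\mathcal C}K\le\pi/\pi(U_{\mathcal C})$,
$$\|\pi_{\mathcal C}K^T-\pi_{\mathcal C}\|\le T\|\pi_{\mathcal C}K-\pi_{\mathcal C}\|=TQ_{\mathcal C}/\pi(U_{\mathcal C}).$$
Lemma 3.3 and (4) complete the proof. ∎

### 3.4 Variational Bayes

Consider a variational distribution $q=q_\omega q_zq_\alpha$, which may be factorized further. After subtracting $\sum_i\log f^*(Z_i)$, its evidence lower bound is
$$\mathcal L(q)=E_{q_\omega}\Phi(\omega,q_z)-\mathrm{KL},\qquad\Phi(\omega,q_z)=E_{q_z}\log\frac{F_z(\omega)}{\gamma(\eta)q_z(z)},$$
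where $\mathrm{KL}$ is the divergence of $q_\omega q_\alpha$ from the prior. By (4), $\mathcal L\le\log\mathcal I\le C\log n$.

**Proposition 3.1.** *For each $B$ there is $B'$ such that, with probability tending to one, $\mathcal L(q)\ge-B\log n$ implies that $\hat\omega=E_q\omega$ lies in $G_{B'}$. Coordinate ascent from such a $q$ never changes the class of $\hat\omega$. If $B$ is large, every $U_{\mathcal C}$ contains the mean of a fully factorized $q$ with $\mathcal L(q)\ge-B\log n$.*

*Proof.* The function $\Phi(\cdot,q_z)$ is concave and is bounded above by $\Lambda$. Thus
$$-B\log n+\mathrm{KL}\le\Phi(\hat\omega,q_z)\le\Lambda(\hat\omega).$$
Since $\gamma$ is normal, $\mathrm{KL}\ge c|\hat\eta|^2-C$. Lemma 3.2(a) gives $|\hat\eta|\le n$. Then (b) gives $\mathrm{KL}\le C\log n$, and so $|\hat\eta|^2\le C\log n$. For any event $E$, $q(E)\le(\mathrm{KL}+\log2)/\log(1/\Pi(E))$. By (1), $q(\min_s w_s<n^{-C})\le1/2$ for large $C$. Hence $\hat\omega\in G_{B'}$.

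An update that changes $\hat\omega$ leaves $q_z$ fixed and does not decrease $\mathcal L$. By concavity, $\Lambda\ge\Phi(\cdot,q_z)\ge-B\log n$ on the segment between the old and new means. By Lemma 3.2(b), this segment avoids $\{d\ge\delta\}$.

Finally, take $g\in\mathcal C$. Let $q_z$ be the allocation law at $\omega^g$, and let $q_\alpha=H$. Let $q_\omega$ be uniform on the box of sticks used in (2), with $w^0=w^g$ and $\epsilon=1/n$, times a cube of side $c/n$ centered at $\eta^g$. Its support lies in $O_g(1/n)$, where $\Phi\ge-C$ by (3). Also $\mathrm{KL}\le C\log n$. ∎

## 4 Unequal truncation levels

### 4.1 A lower bound

Order the levels as $M_{(1)}\le\dots\le M_{(N)}$. Let
$$R(\omega)=\#\{k:p_k^\theta>\kappa\}$$
be the number of $Y$-clusters of non-negligible weight.

**Theorem 4.1.** *Under the assumptions of Section 2, the following hold with probability tending to one.*

*(a) Suppose $2\le L<N$ and $M_{(2)}+\dots+M_{(L)}<M_{(N)}$. Let $P^*$ be any truth with*
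$$r=N-L+1,\qquad m_1=1+M_{(2)}+\dots+M_{(L)},\qquad m_2=\dots=m_r=1.$$
*The truncation holds $P^*$, but there is a class $\mathcal C$ with $R=N>r$ throughout $U_{\mathcal C}$. The BGS reports $R=N$ for $e^{cn}$ iterations, with probability $1-o(1)$ from any well-fitting start in $U_{\mathcal C}$, and with probability at least $c$ from a prior draw.*

*(b) If $p+1>4(J-1)\alpha_+$, then $\pi(R=r)=1-o(1)$ for any truth that the truncation holds.*

*(c) If in addition $M_{(2)}=M_{(N)}$, then from every well-fitting start the BGS has $R=r$ with probability $1-o(1)$, at each iteration $T$ with $n^C\le T\le e^{cn}$.*

Part (a) applies with $L=2$ whenever $M_{(2)}<M_{(N)}$. Hence, under the condition on $p$, the number of $Y$-clusters can go wrong **exactly when at least two levels are below the largest**. Every non-constant truncation in Table 1 of [2] has this property.

*Proof.* (a) Type 1 fits in the largest label, so the truncation holds $P^*$. Consider the placements that put type 1 in the $L$ smallest labels and one other type in each remaining label. Such placements exist because $M_{(1)}\ge1$. Any $L-1$ of the small labels have fewer than $m_1$ slots together, so each of these placements uses all $N$ labels.

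With no empty label, a move cannot bring a type into a new label. The family is therefore closed under moves. Take any class within it. Every $\omega\in U_{\mathcal C}$ carries a placement using all labels, so $R(\omega)=N$. Apply Theorem 3.1.

(b) Let $\mathcal C$ contain an intact placement $g$. We show that both $\pi$ and $\pi_{\mathcal C}$ concentrate on $R=r$. Put $\nu=r(p+1)+p\sum_tm_t$.

Restrict the $\nu$ location coordinates used by $g$ to within $n^{-1/2}$ of their true values, and require $w\ge(1-1/n)w^g$. These points lie in $U_{\mathcal C}$. By Lemma 3.2(c), they have $\Lambda(\omega)\ge\Lambda(w^g,\eta)-2\ge-C\sqrt{\log n}$. With (2), this gives
$$\int_{U_{\mathcal C}}e^\Lambda d\Pi\ge n^{-\nu/2-(J-1)\alpha_+-o(1)}.\tag{7}$$

By (4) and (5), $\pi$ and $\pi_{\mathcal C}$ concentrate on $\{D\le C\epsilon_n,\ d<\delta\}$, where $R\ge r$. Let $E$ be the part of this set where $R>r$. To bound $\Pi(E)$, fix $w$ and divide $E$ into finitely many pieces according to:

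- the sets $I_a$;
- a carried placement $g'$;
- a label $k'$ of weight above $\kappa$ that differs from the labels $k_t$ of the slots $g'(t,1)$.

Label $k'$ has a slot of weight at least $\kappa/(2J)$ in some $I_a$. The second-moment term of $D$ therefore confines $\theta_{k'}$ to within $C\sqrt{\epsilon_n}$ of some $\theta_t^*$.

Now fix all locations other than the $\theta_{k_t}$ and the $\psi_{g'(a)}$. The first-moment terms of $D$ confine each of these vectors to a ball of radius $C\epsilon_n$, because each enters its own constraint with coefficient above $\kappa$ and the others do not enter it. Since the prior densities of the locations are bounded,
$$\Pi(E)\le C\epsilon_n^{\nu+(p+1)/2}.$$
The expectation of $\int_Ee^\Lambda d\Pi$ over the data is $\Pi(E)$. By Markov's inequality and (7), with probability tending to one,
$$\pi(E)+\pi_{\mathcal C}(E)\le n^{(J-1)\alpha_+-(p+1)/4+o(1)}\to0.$$

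(c) At most one level is below $M_{(N)}$. So a type that uses two or more labels uses one of level $M_{(N)}\ge m_t$, and can be moved entirely into it. Thus every class contains an intact placement. Combine the proof of (b) with Theorem 3.1(b). ∎

**Remark 4.1.** The trap in (a) does not show in the fit. By Theorem 3.1(b), (4) and (5), for $n^C\le T\le e^{cn}$ the sampled density is within $O(\epsilon_n)$ of $f^*$ in $L_1$ with high probability. By Proposition 3.1, the trap also holds coordinate ascent VB forever, at a lower bound within $O(\log n)$ of the optimum.

### 4.2 How large $N$ must be

**Theorem 4.2.** *Let $b=\min_kM_k$, and suppose that*
$$N>\sum_{t=1}^r\lceil m_t/b\rceil.\tag{8}$$
*For any $A,B>0$ there is $C$ such that, with probability tending to one, $\|K^T(\omega,\cdot)-\pi\|\le n^{-A}$ for all $\omega\in G_B$ and $T\ge n^C$. For every $b\ge1$ and $N\ge3$, this conclusion fails for some truncation and truth with equality in (8).*

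*Proof.* Put $L_t=\lceil m_t/b\rceil$, and start from any placement. If type $t$ uses more than $L_t$ labels, move it into $L_t$ of them. Then reserve empty labels so that each type has exactly $L_t$, and move all atoms into the first $b$ slots of their reserved labels.

By (8), some label is unreserved. The contents of any reserved label can be transferred to it, so the reserved labels can be reassigned arbitrarily. Two atoms of the same type can be exchanged by parking one of them there. Hence all placements of this form are connected, and there is only one class. Average Lemma 3.5 over $\omega'\sim\pi$ and use (4).

For sharpness, take $N-1$ labels of level $b$ and one of level $m_1=(N-2)b+1$, with $r=2$ and $m_2=1$. Equality holds in (8). Theorem 4.1(a), with $L=N-1$, gives a class containing no intact placement, so there are at least two classes. By Theorem 3.1(a), chains started in two different classes remain at distance $1-o(1)$ for $e^{cn}$ iterations. ∎

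In this example the truth has two $Y$-clusters, and the trapped sampler reports $N$.

### 4.3 Comparison with constant truncation

**Theorem 4.3.** *Under the assumptions of Section 2, the following hold with probability tending to one.*

*(a) Suppose $M_1=\dots=M_N$. From every well-fitting start, the law of $P_\omega$ after $T$ iterations is within $C\epsilon_n$ of its posterior law in total variation, for $n^C\le T\le e^{cn}$.*

*(b) Suppose the levels are not all equal, and let $r=N$ with every $m_t=1$. There is a well-fitting start from which this distance is at least $1/2-o(1)$ for all $1\le T\le e^{cn}$.*

*Proof.* (a) Let $M$ be the common level, so that every $m_t\le M$. If $N>r$, Theorem 4.2 applies.

If $N=r$, no type can change its label. Within a label with $m_t<M$, all arrangements are connected by moves. Within a *full* label, where $m_t=M$, there are no moves. So any two classes $\mathcal C,\mathcal C'$ are related by a map $\sigma$ that permutes whole labels and rearranges the slots of full labels. This map preserves Lebesgue measure, $P_\omega$, $\gamma$ and $G_B$, and takes $U_{\mathcal C}$ onto $U_{\mathcal C'}$.

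After integrating out $\alpha$, the prior density of $w$ has the form
$$h^\theta(p^\theta)\prod_kh^\psi(p^\psi_{\cdot|k})\,(p_k^\theta)^{-(M-1)},$$
where $h^\theta$ and $h^\psi$ are smooth and positive on the open simplices. The map $\sigma$ changes only the factor $h^\theta$ and the factors $h^\psi$ of full labels. By (5), on $G_B\cap U_{\mathcal C}$ the arguments of these factors are within $C\epsilon_n$ of fixed interior points. The ratio of the posterior densities at $\sigma\omega$ and $\omega$ is therefore a constant times $1+O(\epsilon_n)$ on this set.

Taking $B$ large in (4), the laws of $P_\omega$ under $\pi_{\mathcal C}$ and $\pi_{\mathcal C'}$ are within $C\epsilon_n$. Up to an error of $1/n$, $\pi$ is a mixture of the $\pi_{\mathcal C}$. Apply Theorem 3.1(b).

(b) The classes correspond to the bijections between types and labels. Count the support points of $P_\omega$ whose $\theta$-coordinate is within $\rho$ of $\theta_1^*$. On $U_{\mathcal C}$, this count almost surely equals the level of the label holding type 1. Choose two classes with different counts. One of the two counts has posterior probability at most $1/2$. Start at $\bar\omega^g$ with $g$ in that class, and apply Theorem 3.1(a). ∎

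The statistic in (b) includes components of very small weight. Theorem 4.1 says when the failure also affects the number of large $Y$-clusters.

### 4.4 A blocked Gibbs sampler with swaps

We adapt the label swaps of [16, 15] to unequal levels and insert them as a sandwich step [8]. After drawing $(z,\alpha)$, do nothing with probability $1/2$. Otherwise:

1. Choose labels $k$ and $k'$ independently and uniformly, possibly equal.
2. If the occupied $X$-clusters of each fit in the other, propose exchanging them. Place them in distinct slots of their new label uniformly at random.
3. Accept by the Metropolis–Hastings rule for $\pi(z\mid\alpha)$.

Then draw $\omega$ as before, and call the resulting kernel $\tilde K$.

The integral over $\eta$ in $\mathcal I(z,\alpha)$ is unchanged by a swap. The acceptance ratio thus needs only the slot counts $n_s$ and $O(J)$ beta integrals. By (2), $\int\prod_sw_s^{n_s}h_\alpha\,dw$ lies between $n^{-C}$ and $1$ times $\prod_s(n_s/n)^{n_s}$, and this last product is also unchanged. So every feasible swap is proposed and accepted with probability at least $n^{-C}$.

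**Theorem 4.4.** *Under the assumptions of Section 2, let the levels be arbitrary. For any $A,B>0$ there is $C$ such that, with probability tending to one, $\|\tilde K^T(\omega,\cdot)-\pi\|\le n^{-A}$ for all $\omega\in G_B$ and $T\ge n^C$.*

*Proof.* The inserted step is lazy and reversible, so $\tilde K$ is reversible and positive semidefinite. It depends on $\omega$ only through the conditional law of $(z,\alpha)$. Hence the proof of Lemma 3.5 applies to $\tilde K$.

Suppose the placement $g'$ is obtained from $g$ by a swap. Draw atoms $a_i$ independently with probabilities $w_a^*f_{\vartheta_a^*}(Z_i)/f^*(Z_i)$. Every slot of $\omega^g$ is located at a true atom, so $f_{\bar\omega^g}\le(1+Cn^{-3})f^*$. The allocation law at $\bar\omega^g$ therefore dominates half the law of $(g(a_i))_i$. By (1), the conditional law of $\alpha$ dominates $n^{-C}H$. The same statements hold for $g'$.

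The inserted step takes $(g(a_i))_i$ to $(g'(a_i))_i$ with probability at least $n^{-C}$, and leaves the latter fixed with probability at least $1/2$. So $\bar\omega^g$ and $\bar\omega^{g'}$ satisfy condition (i) of Lemma 3.5 for large $B$. It remains to show that moves and swaps connect all placements.

Call a type *split* if it uses more than one label. Among the labels used by split types, choose one, $k$, of largest level, and let $t$ be its type. If $m_t\le M_k$, move type $t$ entirely into $k$, which reduces the number of split types.

Otherwise $m_t>M_k$. Since the truncation holds $P^*$, there are at least as many labels of level above $M_k$ as types with more than $M_k$ atoms. Each such label is empty or holds one unsplit type, and $t$ is split. So one of these labels contains at most $M_k$ atoms. Swap it with $k$. This keeps the set of split types fixed and raises the largest level that they use. After finitely many steps we reach an intact placement.

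Now order the types by decreasing $m_t$ and the labels by decreasing level. For $t=1,2,\dots$, swap type $t$ into the $t$-th label. This is feasible, because that label is at least as large as the current label of $t$, and any type displaced has at most $m_t$ atoms. Swaps with $k=k'$ then arrange the slots within each label. So every placement is connected to one fixed placement.

Lemma 3.5 now bounds $\|\tilde K^T(\omega,\cdot)-\tilde K^T(\omega',\cdot)\|$ for all $\omega,\omega'\in G_B$. Average over $\omega'\sim\pi$ and use (4). ∎

## 5 Discussion

In the setting of Section 2, no departure from the constant truncation of [3] keeps the guarantee of polynomial convergence for every truth that it holds and every well-fitting start. When two levels are below the largest, the sampler can preserve a division of one regression into several $Y$-clusters, which is what the EDPM was designed to avoid. The saving of [2] can still be kept, either by providing the spare labels in (8) or by adding the swap step.

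Our results concern fixed levels as $n$ grows, whereas [2] selects the levels from the data. We do not claim that their rule selects a bad truncation for a typical data set, and our examples do not contradict their simulations. The traps occur only when (8) fails, that is, when the truncation is tight relative to its smallest level.

We have not optimized the polynomial exponents or the condition on $p$. Convergence from poorly fitting starts, unknown kernel variances, and concentration priors without compact support remain open here.
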